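\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{{\bf Z}}
\newcommand{\RR}{{\bf R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Fair Integral Jump-Flows in Bidirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frank and Murota proved that the decreasingly minimal (dec-min) integral
submodular flows are the integral points of a face in a box of width one.
We extend their theorem by replacing the digraph with a bidirected graph and
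the base-polyhedron with a constant-parity jump system. This framework includes
$b$-matchings and polymatroid parity, and is not covered by the known extension
to integrally convex sets. Our main result states that the dec-min flows lie in
a box of width two, and that any two of them differ by at most one outside a
forest. These bounds are sharp, and every constant-parity set which is not a
jump system gives rise to unbounded width. We also reduce the search for a
cheapest dec-min flow, in strongly polynomial time, to a single linear cost
problem. This yields a strongly polynomial algorithm for linear polymatroids on
arbitrary bidirected graphs. For arbitrary base-polyhedra the complexity is
$2^{\Theta(k)}$ up to a polynomial factor, where $k$ is the number of edges that
are not directed.
\end{abstract}

\noindent{\bf Keywords}: Decreasing minimization, Submodular flow, Jump system,
Bidirected graph, Strongly polynomial algorithm.

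\section{Introduction}

Let $S$ be a set of vectors and $F$ a non-empty set of coordinates. List the
components of each vector on $F$ in non-increasing order, and call $x$
{\bf decreasingly smaller} than $y$ if the list of $x$ is lexicographically
smaller than that of $y$. An element of $S$ is {\bf $F$-dec-min} if $S$ has no
decreasingly smaller element. When the components are loads, these are the
elements that treat the heavily loaded coordinates most fairly.

Frank and Murota described the dec-min elements of M-convex sets \cite{FM-M},
of sets of integral network flows \cite{FM-net}, and finally of sets of integral
submodular flows, which they call base-flows \cite{FM}. For a digraph $(V,A)$
and a base-polyhedron $B$, let $Q(f,g;B)$ consist of the vectors $x\in\RR^A$ with
$f\le x\le g$ whose net in-flow belongs to $B$.

\begin{theorem}[Frank and Murota \cite{FM}]\label{FM}
Let $f$, $g$, $B$ be integral, let $F\subseteq A$, and suppose that
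$Q(f,g;B)\cap\ZZ^A$ has an $F$-dec-min element. Then the set of all such
elements is $Q(f^*,g^*;B^\triangledown)\cap\ZZ^A$ for a face $B^\triangledown$ of
$B$ and integral bounds $f\le f^*\le g^*\le g$ with $g^*-f^*\le1$ on $F$.
\end{theorem}

They also gave a strongly polynomial algorithm, which solves up to $|F|$ minimum
cost base-flow problems. The widest extension of Theorem~\ref{FM} known to us is
due to Murota and Tamura \cite{MT}: the dec-min elements of an integrally convex
set are the integral points of a face of its convex hull in a unit box.

All these results concern polyhedra that remain integral when cut by an integral
box. This excludes the problems in which parity plays a role, already the
perfect $b$-matchings of a non-bipartite graph. Our goal is a theorem that
covers these problems together with base-flows, and to show that its hypothesis
cannot be weakened. It and the theorem of Murota and Tamura extend
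Theorem~\ref{FM} in different directions, and neither contains the other.

\subsection{Main results}

In a {\bf bidirected graph} $G=(V,A)$, each edge $a$ has two {\bf ends} $s_a$ and
$s'_a$, which are signed unit vectors $\pm\chi_v$ with $n_a:=s_a+s'_a\ne0$. The
edge is {\bf directed} if its ends have opposite signs, and it is a loop if
$s_a=s'_a$. The {\bf net in-flow} of $x\in\RR^A$ is $\psi_x:=\sum_{a\in A}x(a)n_a$.
For $J\subseteq\ZZ^V$ and integral (possibly infinite) bounds $f\le g$, the set
of {\bf $J$-flows} is
\[
 S=S(f,g;J):=\{x\in\ZZ^A:\ f\le x\le g,\ \psi_x\in J\}.
\]
When $J$ is a constant-parity jump system (see Section~\ref{basic}), we speak of
{\bf jump-flows}. Integral base-flows arise when $G$ is directed and $J$ is
M-convex, that is, $J=B\cap\ZZ^V$ for an integral base-polyhedron $B$.

\begin{theorem}\label{MAIN}
Let $G=(V,A)$ be a bidirected graph, $J$ a constant-parity jump system, and
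$F\subseteq A$. Suppose that the set $D$ of $F$-dec-min elements of $S(f,g;J)$ is
non-empty.

\smallskip\noindent
{\rm(A)} There are integral bounds $f\le f^*\le g^*\le g$ with $g^*-f^*\le2$ on
$F$ such that $D\subseteq S(f^*,g^*;J)$. Impose these bounds, and replace each
$e\in F$ with $g^*(e)-f^*(e)=2$ by two parallel edges with ranges
$[f^*(e),f^*(e)+1]$ and $[0,1]$. Then $D$ corresponds bijectively, by adding the
values on these pairs, to the $J$-flows of the new graph that lie in a certain
face of the convex hull of its $J$-flows.

\smallskip\noindent
{\rm(B)} For any $x,y\in D$, the edges $e\in F$ with $|x(e)-y(e)|=2$ form a forest.

\smallskip\noindent
{\rm(C)} If $J$ is M-convex and exactly $k$ edges are not directed, then $D$ is
covered by $\max\{1,2^{k-1}\}$ integral boxes of width at most one on $F$. For
$k=0$, the set $D$ has the form given in Theorem~{\rm\ref{FM}}.
\end{theorem}

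\begin{remark}\label{sharp}
One example shows that all three bounds are attained. For $k\ge2$, take nodes
$r$ and $v_i,w_i$ $(1\le i<k)$. Let $F$ consist of the directed edges $v_iw_i$
and $rw_i$, and add a loop with two positive ends at $r$ and at each $v_i$. Let
$f\equiv0$, $g\equiv2k$ and $J=\{m\}$, where $m$ is $2$ on the nodes $w_i$ and $0$
elsewhere. The pair $(x(v_iw_i),x(rw_i))$ is $(2,0)$ or $(0,2)$, independently for
each $i$. Hence there are $2^{k-1}$ flows, and all are $F$-dec-min. Any two of
them differ by $2$ on an edge of $F$, and complementary ones do so on the whole
spanning tree $F$. $\bullet$
\end{remark}

Applying the theorem to disjoint directed edges and $J=(-J_1)\times J_2$, we get
a counterpart of the result of \cite{FM} on polymatroid intersection.

\begin{corollary}
If $J_1$ and $J_2$ are constant-parity jump systems, then any two $F$-dec-min
elements of $J_1\cap J_2$ differ by at most $2$ in each coordinate of $F$.
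\end{corollary}

The face $B^\triangledown$ in Theorem~\ref{FM} is given by a chain of sets. For
flows with prescribed net in-flow (mod-flows) in a bidirected graph, a laminar
family takes over this role. Let $\delta(U)$ denote the set of edges with exactly
one end in $U$.

\begin{theorem}\label{LAM}
In Theorem~{\rm\ref{MAIN}}, let $J=\{m\}$, let $f$ and $g$ be finite, and let
$[f^*,g^*]$ be the smallest box containing $D$. There is a laminar family
$U_1,\dots,U_q$ of (not necessarily distinct) subsets of $V$, with vectors
$\mu_i\in\ZZ^{\delta(U_i)}$, such that $x\in S$ is $F$-dec-min if and only if
\[
 f^*\le x\le g^*\quad\text{and}\quad
 \sum_{e\in\delta(U_i)}|x(e)-\mu_i(e)|=1\quad(i=1,\dots,q).
\]
\end{theorem}

Jump systems are closed under translation and direct product. The next result
therefore shows that, among constant-parity sets, they form the largest class
with these closure properties for which any bound on the width holds. It says
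the same about M-convex sets in Theorem~\ref{FM}.

\begin{theorem}\label{CONV}
Let $J_0$ be a non-empty constant-parity set which is not a jump system. For
every positive integer $r$, there is an instance with $|F|=2$, in which $J$ is a
direct product of translates of $J_0$ and of single points, and two $F$-dec-min
$J$-flows differ by $r$ on both edges of $F$. If $J_0$ has constant
component-sum, the graph can be chosen to be directed.
\end{theorem}

Our second goal is algorithmic. Here we assume that $J$, $f$, $g$ are finite,
that $S\ne\emptyset$, and that an oracle returns $\max\{s\cdot j:j\in J\}$ for
$s\in\{0,\pm1\}^V$. For an M-convex set, this amounts to evaluating its submodular
function. As in \cite{FM}, rounding counts as an elementary operation.

\begin{theorem}\label{ALG}
Let $J$ be a constant-parity jump system and $c$ a rational cost-function on $A$.
Finding a cheapest $F$-dec-min $J$-flow reduces, in strongly polynomial time, to
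one minimum linear cost $J$-flow problem on a graph obtained from $G$ by adding
parallel copies of edges of $F$.

When $J=B\cap\ZZ^V$ is M-convex, a cheapest $F$-dec-min $J$-flow and the bounds
$(f^*,g^*)$ of Theorem~{\rm\ref{MAIN}(A)} can be computed

\smallskip\noindent
{\rm(A)} within $5^k$ times a strongly polynomial bound, where $k$ is the number
of edges that are not directed,

\smallskip\noindent
{\rm(B)} in strongly polynomial time for every $G$, if $B$ is an integral
translate of the base-polyhedron of a polymatroid with a given linear
representation over a fixed finite field.
\end{theorem}

Part (B) includes mod-flows in bidirected graphs, and hence capacitated perfect
$b$-matchings. The exponential factor in (A) is unavoidable
(Remark~\ref{lower}). On the way, we compute a fractional $F$-dec-min flow in
strongly polynomial time. For base-flows with finite data, this settles the task
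stated at the end of \cite{FM}.

Section~\ref{convex} prepares the proofs. Theorems \ref{MAIN}, \ref{LAM} and
\ref{CONV} are proved in Section~\ref{descr}, and Theorem~\ref{ALG} in Sections
\ref{frac} and \ref{algo}.

\subsection{Basic notions and notation}\label{basic}

For $p,q\in\ZZ^V$, let $[p,q]$ be the smallest box containing both. A signed unit
vector $s$ is a {\bf $(p,q)$-increment} if $p+s\in[p,q]$. Following Murota
\cite{Mu}, a function $h:\ZZ^V\to\RR\cup\{+\infty\}$ with non-empty effective
domain $\dom h$ is {\bf jump M-convex} if, for all $p,q\in\dom h$ and every
$(p,q)$-increment $s$, there is a $(p+s,q)$-increment $t$ with
\begin{equation}\label{exc}
 h(p+s+t)+h(q-s-t)\le h(p)+h(q).
\end{equation}
A set has {\bf constant parity} if the component-sums of its elements are
congruent modulo $2$. A non-empty constant-parity set $J$ is a {\bf jump system}
(Bouchet and Cunningham \cite{BC}) if, for all $p,q\in J$ and every
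$(p,q)$-increment $s$,
\begin{equation}\label{jump}
 p+s+t\in J\quad\text{for some $(p+s,q)$-increment $t$}.
\end{equation}
This is equivalent to the jump M-convexity of the $\{0,+\infty\}$-valued
indicator function of $J$ \cite[Lemma 2.1]{Mu}. The effective domain of a jump
M-convex function is a constant-parity jump system. The jump systems with
constant component-sum are exactly the M-convex sets.

We rely on the following theorem of Kobayashi, Murota and Tanaka.

\begin{theorem}[{\cite[Theorem 12]{KMT}}]\label{KMT}
If $h_1$ and $h_2$ are jump M-convex, then so is their convolution
$b\mapsto\inf\{h_1(b_1)+h_2(b_2):b_1+b_2=b\}$, provided that it never takes the
value $-\infty$.
\end{theorem}

We also use the known convex formulation of dec-minimality (see \cite{FM,MT}).
For a real $\theta\ge|F|+1$, let
\[
 \Phi_\theta(x):=\sum_{e\in F}\theta^{x(e)}.
\]
Since $\theta^t>|F|\theta^{t-1}$, an integral $x$ is decreasingly smaller than an
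integral $y$ precisely when $\Phi_\theta(x)<\Phi_\theta(y)$.

\section{Jump-flows of minimum convex cost}\label{convex}

In this section $J$ is a constant-parity jump system, $f$ and $g$ are finite, and
$\Phi(x)=\sum_{a\in A}\varphi_a(x(a))$ with convex functions $\varphi_a:\RR\to\RR$.
We call an edge $a$ {\bf strict} if $\varphi_a$ is strictly convex.

For mod-flows, the classical way to compare two minimizers $x$ and $y$ is to
decompose $y-x$ into closed walks $d$ and to pass to $x+d$ and $y-d$. This breaks
down already for base-flows, where the feasibility of $x+d$ does not imply that of
$y-d$. Instead, we change the flows explicitly on a few edges and re-optimize on
all the others. For $A'\subseteq A$ and $b\in\ZZ^V$, let
\begin{equation}\label{Omega}
 \Omega_{A'}(b):=\min\Big\{\sum_{a\in A'}\varphi_a(x(a)):\
 x\in\ZZ^{A'},\ f\le x\le g\text{ on }A',\ \psi_x+b\in J\Big\},
\end{equation}
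where $\min\emptyset=+\infty$.

\begin{claim}\label{Mconv}
$\Omega_{A'}$ is jump M-convex.
\end{claim}

\begin{proof}
For $a\in A'$, let $h_a(-\tau n_a):=\varphi_a(\tau)$ for the integers
$\tau\in[f(a),g(a)]$, and let $h_a$ be $+\infty$ elsewhere. This function satisfies
\eqref{exc}, with $s+t=\pm n_a$, by the convexity of $\varphi_a$. Now $\Omega_{A'}$
is the convolution of the functions $h_a$ and the indicator function of $J$, so
Theorem~\ref{KMT} applies.
\end{proof}

\subsection{Balanced pairs}

Let $h$ be jump M-convex and $p,q\in\dom h$. Consider the pairs $(p',q')$ of
integral vectors with
\begin{equation}\label{pair}
 p',q'\in[p,q],\qquad p'+q'=p+q,\qquad h(p')+h(q')\le h(p)+h(q).
\end{equation}
Those that minimize $\|p'-q'\|_2$ will be called {\bf balanced}.

\begin{lemma}\label{bal}
A balanced pair satisfies $\|p'-q'\|_\infty\le2$. If $|p'(v)-q'(v)|=2$, then
interchanging $p'(v)$ and $q'(v)$ results in another balanced pair.
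\end{lemma}

\begin{proof}
Suppose that $d:=|p'(v)-q'(v)|\ge2$. Let $s$ be the $(p',q')$-increment at $v$, and
take $t$ from \eqref{exc}. The pair $(p'+s+t,\,q'-s-t)$ also satisfies
\eqref{pair}. If $t$ belongs to a node $w\ne v$, then the absolute difference
drops from $d$ to $d-2$ at $v$, and it changes from some $d'\ge1$ to
$|d'-2|\le d'$ at $w$. This contradicts minimality. Hence $t=s$, and the
absolute difference at $v$ becomes $|d-4|$. By minimality $|d-4|\ge d$, so $d=2$,
and the new pair is the one obtained by the interchange.
\end{proof}

\subsection{The difference of two minimizers}

\begin{theorem}\label{two}
Let $x$ and $y$ minimize $\Phi$ over $S$. Then $|x(e)-y(e)|\le2$ for every strict
edge $e$, and the strict edges with $|x(e)-y(e)|=2$ form a forest.
\end{theorem}

\begin{proof}
For $C\subseteq A$, put $h:=\Omega_{A-C}$, $p:=\psi_{x|C}$ and $q:=\psi_{y|C}$, where
$x|C$ is the restriction of $x$ to $C$. We shall use the following observation.
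If $z,z'\in\ZZ^C$ respect the bounds and $(\psi_z,\psi_{z'})$ satisfies
\eqref{pair}, then
\begin{equation}\label{key}
 \sum_{a\in C}\big[\varphi_a(z(a))+\varphi_a(z'(a))\big]\ \ge\
 \sum_{a\in C}\big[\varphi_a(x(a))+\varphi_a(y(a))\big].
\end{equation}
Indeed, $z$ and $z'$ extend to $J$-flows whose total cost on $A-C$ is at most
that of $x$ and $y$, while their total cost on $A$ is at least that of $x$ and $y$.

Suppose first that $|x(e)-y(e)|\ge3$ for a strict edge $e$. Let $C:=\{e\}$ and
$\mu:=(x(e)+y(e))/2$.

\begin{claim}
There is a balanced pair $(\tau n_e,(2\mu-\tau)n_e)$ with $\tau\in\ZZ$ and
$|\tau-\mu|\le1$.
\end{claim}

\begin{proof}
Let $(p',q')$ be balanced. As $\dom h$ has constant parity, the component-sum of
$p'$ is even. If $e$ is a loop, then $p'\in[p,q]$ is therefore an integer multiple
of $n_e$, and Lemma~\ref{bal} gives the bound. Otherwise
$p'=\alpha s_e+\beta s'_e$ with $\alpha\equiv\beta\pmod2$, and
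$|\alpha-\mu|,|\beta-\mu|\le1$ by Lemma~\ref{bal}. If $\alpha\ne\beta$, then
$\{\alpha,\beta\}=\{\mu-1,\mu+1\}$, and one interchange makes the two coefficients
equal.
\end{proof}

Both $\tau$ and $2\mu-\tau$ lie strictly between $x(e)$ and $y(e)$. As $e$ is strict,
this contradicts \eqref{key}, and the first statement follows.

Suppose next that $C$ is a circuit of strict edges in the underlying undirected
graph (possibly a loop or two parallel edges) with $|x-y|=2$ on $C$. Let
$z_0:=(x+y)/2$ on $C$, an integral vector. A balanced pair has the form
$(\psi_{z_0}+d,\,\psi_{z_0}-d)$, where $d\in\{0,\pm1\}^V$ by Lemma~\ref{bal}. The
support $U$ of $d$ consists of nodes of $C$, since $p$ and $q$ vanish elsewhere.
Both $p$ and $\psi_{z_0}$ have even component-sum, so the constant parity of
$\dom h$ shows that $|U|$ is even. By repeated interchanges,
\begin{equation}\label{signs}
 (\psi_{z_0}+d',\,\psi_{z_0}-d')\ \text{ is balanced for every }
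 d'\in\{0,\pm1\}^V\text{ with support }U.
\end{equation}

Let $u_1,\dots,u_{2l}$ be the elements of $U$ in their cyclic order on $C$. Take
the $l$ node-disjoint subpaths of $C$ that lead from $u_{2i-1}$ to $u_{2i}$ in this
order. They miss at least one edge of $C$. Let $\eta\in\{0,\pm1\}^C$ be non-zero
exactly on these paths, with the signs chosen one after the other so that the two
contributions to $\psi_\eta$ cancel at each inner node of a path. Then $\psi_\eta$
is a $\{0,\pm1\}$-vector with support $U$. By \eqref{signs}, inequality \eqref{key}
applies to $z:=z_0+\eta$ and $z':=z_0-\eta$. But $\{z(a),z'(a)\}=\{x(a),y(a)\}$ on
the paths, while $z(a)=z'(a)=z_0(a)$ on the remaining edges of $C$, which are
strict. This contradicts \eqref{key}.
\end{proof}

\section{Description of $F$-dec-min jump-flows}\label{descr}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
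Any $x,y\in D$ minimize $\Phi_\theta$ over the $J$-flows in the finite box $[x,y]$,
and the edges of $F$ are strict. Theorem~\ref{two} gives (B), and also
$|x-y|\le2$ on $F$. For $e\in F$, let $f^*(e)$ and $g^*(e)$ be the smallest and
largest value of $x(e)$ for $x\in D$, and keep the original bounds on $A-F$. Then
$g^*-f^*\le2$ on $F$.

In the new graph of (A), give the edge that raises the value of $e\in F$ from
$t-1$ to $t$ the cost $\theta^t-\theta^{t-1}$, and give all other edges cost $0$. Up
to an additive constant, the cost of a flow is at least the $\Phi_\theta$-value of
its image in $G$. Equality holds precisely if no pair has its second edge at the
upper bound and its first edge at the lower bound. Each element of $S(f^*,g^*;J)$
has exactly one preimage of this kind. Thus the minimizers of the linear cost
correspond bijectively to $D$, proving (A).

To prove (C), let $J=B\cap\ZZ^V$, and let $K$ be the set of edges that are not
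directed. Suppose that $x,y\in D$ are congruent modulo $2$ on $K$, and let
$w:=(x+y)/2$. The real vectors $z$ with $\lfloor w\rfloor\le z\le\lceil w\rceil$ and
$\psi_z\in B$ have fixed integral values on $K$. On $A-K$ they form a base-flow
polyhedron, which is integral by the theorem of Edmonds and Giles \cite{EG}.
Hence $w$ is a convex combination of $J$-flows in this box. The same combination
of their $\Phi_\theta$-values equals
\[
 \tfrac12\sum_{e\in F}\big(\theta^{\lfloor w(e)\rfloor}+\theta^{\lceil w(e)\rceil}\big).
\]
If $|x(e)-y(e)|\ge2$ for some $e\in F$, this is less than
$(\Phi_\theta(x)+\Phi_\theta(y))/2$, which is impossible. So each parity class of
$D$ on $K$ lies in a box of width at most one on $F$. The component-sum of
$\psi_x$ is constant on $S$ and has the form $2\sum_{a\in K}\pm x(a)$. Therefore the
parity of $\sum_{a\in K}x(a)$ is constant, and there are at most
$\max\{1,2^{k-1}\}$ classes.

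For $k=0$ we obtain $g^*-f^*\le1$ on $F$. Then $D$ is the set of integral
minimizers of a linear function over the integral polyhedron $Q(f^*,g^*;B)$, that
is, the set of integral elements of a face. Such a face arises by making some
bounds tight and replacing $B$ with a face of $B$.
\end{proof}

We also obtain a local characterization of dec-minimality.

\begin{corollary}
If a jump-flow $z$ is not $F$-dec-min, then there is a decreasingly smaller
$x\in S$ with $|x-z|\le2$ on all of $A$, and with $|x-z|\le1$ outside a forest.
\end{corollary}

\begin{proof}
Restrict $S$ to a finite box containing $z$ and a decreasingly smaller flow. Let
$\lambda>0$ be the maximum of $(\Phi_\theta(z)-\Phi_\theta(x))/\|x-z\|_2^2$ over the
flows $x\ne z$, and let $x$ attain it. Both $x$ and $z$ minimize
$\Phi_\theta(\cdot)+\lambda\|\cdot-z\|_2^2$, for which every edge is strict. Apply
Theorem~\ref{two}.
\end{proof}

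\subsection{Mod-flows in bidirected graphs}

\begin{proof}[Proof of Theorem~\ref{LAM}]
Replace each $e\in A$ by an ordered list of $g^*(e)-f^*(e)$ parallel copies with
range $[0,1]$, and replace $m$ by $m':=m-\psi_{f^*}$. For $x\in S(f^*,g^*;J)$, let
$\hat x$ be $1$ on the first $x(e)-f^*(e)$ copies of each $e$, and $0$ on the
others. Define costs as in the proof of Theorem~\ref{MAIN}(A), and let $\hat D$ be
the set of cheapest $\{0,1\}$-vectors $\xi$ with $\psi_\xi=m'$. Then $x\in D$ if and
only if $\hat x\in\hat D$.

By a theorem of Edmonds and Johnson \cite{EJ} (see \cite[Chapter 36]{Sch}), the
convex hull of the $\{0,1\}$-solutions of $\psi_\xi=m'$ is described by this
equation, by $0\le\xi\le1$, and by
\begin{equation}\label{odd}
 \sum_{a\in\delta(U)-R}\xi(a)+\sum_{a\in R}(1-\xi(a))\ge1
 \qquad\Big(U\subseteq V,\ R\subseteq\delta(U),\ |R|+\sum_{v\in U}m'(v)\text{ odd}\Big).
\end{equation}
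The set $\hat D$ is the vertex set of the face defined by the inequalities that
are tight at its barycenter $\xi^\circ$. Every edge attains both of its bounds in
$D$, so $0<\xi^\circ<1$, and only inequalities \eqref{odd} can be tight.

\begin{claim}
This face is defined by tight inequalities \eqref{odd} whose sets $U$ form a
laminar family.
\end{claim}

\begin{proof}
Subdivide each non-loop copy $a$, and give its halves the weights $\xi(a)$ and
$1-\xi(a)$. For a $\{0,1\}$-solution, let $T$ be the set of nodes that meet an odd
number of halves of weight $1$. This set does not depend on the solution. Hence
the cut of each node set $X$ with $|X\cap T|$ odd has weight at least $1$
throughout the convex hull. If such a cut contains both halves of a copy and is
tight at $\xi^\circ$, then it contains nothing else, and its equation is an
identity. The cuts containing at most one half of each copy give exactly the
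inequalities \eqref{odd}, with $U=X\cap V$.

Let $X$ and $Y$ be crossing $T$-odd sets which are tight at $\xi^\circ$. One of
the pairs $\{X\cap Y,X\cup Y\}$ and $\{X-Y,Y-X\}$ consists of $T$-odd sets. As all
weights are positive, these two sets are tight as well, and the incidence vectors
of their cuts have the same sum as those of $X$ and $Y$. By the standard
uncrossing argument for tight cuts (see \cite{ELP}), the cut vectors of a maximal
cross-free family of tight $T$-odd sets span the cut vectors of all such sets.
Complementing the members that contain a fixed node makes the family laminar, and
it remains so after intersecting its members with $V$.
\end{proof}

Let $(U,R)$ be one of these inequalities. For each original edge $e\in\delta(U)$,
let $\mu(e)$ be $f^*(e)$ plus the number of copies of $e$ in $R$. For
$x\in S(f^*,g^*;J)$, let $H(x)$ be the left-hand side of \eqref{odd} at $\hat x$, and
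let $L(x):=\sum_{e\in\delta(U)}|x(e)-\mu(e)|$. It remains to show that $H(x)=1$ if
and only if $L(x)=1$.

Note that $H(x)$ is the Hamming distance of $\hat x$ and $\chi_R$ on the cut. If $R$
meets each list of copies in an initial segment, then $H=L$. Suppose that this
fails for $e$. Then every $\hat x$ differs from $\chi_R$ on a copy of $e$. Since
$H=1$ on $D$, all other edges of $\delta(U)$ are constant on $D$, and so they have no
copies. Since $e$ attains both bounds in $D$, exactly one of its copies is in $R$
and exactly one is not. Now both $H(x)=1$ and $L(x)=1$ say that
$x(e)\in\{f^*(e),g^*(e)\}$.
\end{proof}

\subsection{Necessity of the exchange axiom}

The following construction uses Feder's idea \cite{Fe} that a failure of the
exchange axiom lets one variable force several others.

\begin{proof}[Proof of Theorem~\ref{CONV}]
Choose $p,q\in J_0$ and an increment $s$ violating \eqref{jump}, with
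$l:=\|q-p\|_1$ minimum. Then $l$ is even and $l\ge4$. Write $q-p=s_1+\dots+s_l$ with
$(p,q)$-increments $s_i$ and $s_1=s$. If $J_0$ has constant component-sum, choose
$s_2$ with sign opposite to that of $s_1$. The condition
\[
 \xi_1s_1+\dots+\xi_ls_l\in J_0-p\qquad(\xi\in\{0,1\}^l)
\]
holds for $\xi\equiv0$ and $\xi\equiv1$. Moreover, together with $\xi_1=1$ it forces
$\xi\equiv1$, since otherwise $p+\sum\xi_is_i$ could replace $q$, contradicting the
minimality of $l$.

Form two identical rows, each of $r$ disjoint copies of the ground-set of $J_0$,
and impose $J_0-p$ on every copy. Add a switch node, a root, and one collector node
for each row. Each copy carries the edge-ends $s_1,\dots,s_l$, which are joined as
follows by edges with range $[0,1]$. The end $s_2$ of a copy and the end $s_1$ of
the next copy in its row form an edge. The end $s_1$ of the first copy in a row is
joined to the switch, each end $s_3$ to the collector of its row, and all remaining
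ends to the root, in each case by a directed edge. Prescribe the net in-flow $\pm1$
at the switch so that exactly one of its two edges has value $1$. Prescribe net
in-flow $0$ at each collector, and join it to the root by a directed edge with range
$[0,r]$, oriented so that it carries the sum of the other $r$ values at the
collector. These two edges form $F$.

Consider the flow which is $1$ on the unit edges of one row and $0$ on those of the
other, and its mirror image. By symmetry they have the same net in-flow at the
root, and we prescribe this value there. Both are then $J$-flows, with values
$(r,0)$ and $(0,r)$ on $F$. In every $J$-flow, the switch forces all unit edges of
one row to $1$, so that an edge of $F$ has value $r$. Hence both flows are
$F$-dec-min. In the constant-sum case, all edges are directed.
\end{proof}

\begin{remark}
Constant parity cannot be dropped from Theorem~\ref{MAIN}. The general axiom of
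\cite{BC} requires \eqref{jump} only when $p+s\notin J$. It is satisfied by every
set that contains all vectors of odd component-sum. Since $\psi_x$ always has even
component-sum, such jump systems can impose an arbitrary condition on $\psi_x$.
$\bullet$
\end{remark}

\section{Fractional dec-min elements}\label{frac}

From now on, $J$ is a finite constant-parity jump system, $f$ and $g$ are finite,
and $S\ne\emptyset$. Let
\[
 P:=\{x\in\RR^A:\ f\le x\le g,\ \psi_x\in\conv J\},\qquad \Delta:=2(|V|+|A|).
\]
The polytope $P$ need not be integral. Nevertheless, it locates the dec-min
jump-flows up to distance $\Delta$.

\subsection{Proximity}

The results here are in the spirit of the proximity theorem of Hochbaum and
Shanthikumar \cite{HS}, with Theorem~\ref{two} taking the place of a bound on
subdeterminants. Let $\Phi$ be as in Section~\ref{convex}. We call $x\in\ZZ^A$
{\bf $b$-optimal} if it attains the minimum $\Omega_A(b)$ in \eqref{Omega}.

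\begin{lemma}\label{sens}
Let $b,b'\in\dom\Omega_A$ with $\|b-b'\|_1=2$, and let $x$ be $b$-optimal. Then every
$b'$-optimal $x'$ satisfies $|x-x'|\le2$ on the strict edges, and some $b'$-optimal
$x'$ satisfies this on all edges.
\end{lemma}

\begin{proof}
Add an edge $a$ with $n_a=b'-b$, range $[0,1]$ and unit cost
$\Omega_A(b)-\Omega_A(b')$. Both $(x,0)$ and $(x',1)$ are minimum cost $(J-b)$-flows of
the new graph, so Theorem~\ref{two} gives the first statement. For the second,
apply the first to $\Phi(\cdot)+\varepsilon\|\cdot-x\|_2^2$ with a sufficiently small
$\varepsilon>0$.
\end{proof}

\begin{lemma}\label{round}
Each $u\in\conv J$ is a convex combination of elements $j\in J$ with
$\|j-u\|_\infty\le2$.
\end{lemma}

\begin{proof}
Choose a convex combination $u=\sum\lambda_jj$ that minimizes
$\sum\lambda_j\|j\|_2^2$. Suppose that two elements $p,q$ with positive coefficients
have $\|p-q\|_\infty\ge3$. By Lemma~\ref{bal}, the pair $(p,q)$ is not balanced for
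the indicator function of $J$. Moving a small equal weight from $p$ and $q$ to a
balanced pair decreases the sum, a contradiction.
\end{proof}

\begin{proposition}\label{prox}
Let $\bar x$ minimize $\Phi$ over $P$. Every minimizer $z$ of $\Phi$ over $S$ satisfies
$|z-\bar x|\le\Delta$ on the strict edges, and some minimizer satisfies this on all
edges.
\end{proposition}

\begin{proof}
As the constraints are polyhedral, there is a Lagrange multiplier $\pi\in\RR^V$
such that $\bar x$ minimizes $\Phi(x)-\pi\cdot\psi_x$ over $[f,g]$, and $\psi_{\bar x}$
minimizes $\pi\cdot u$ over $\conv J$. The first function is separable and convex,
so its minimum over the integral points of $[f,g]$ is attained at some $y$ with
$\|y-\bar x\|_\infty<1$. By Lemma~\ref{round}, the second function has a minimizer
$j\in J$ with $\|j-\psi_{\bar x}\|_\infty\le2$. The integral vector $b:=j-\psi_y$ thus
has $\|b\|_1\le\Delta-1$. Moreover, $y$ is $b$-optimal: if $x$ is integral,
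$f\le x\le g$ and $j':=\psi_x+b\in J$, then
\[
 \Phi(x)-\Phi(y)\ge\pi\cdot(\psi_x-\psi_y)=\pi\cdot(j'-j)\ge0 .
\]
By Claim~\ref{Mconv}, one can pass from $b$ to $0$ within $\dom\Omega_A$ in
$\|b\|_1/2$ steps of $\ell_1$-length $2$. Lemma~\ref{sens} (or Theorem~\ref{two}, if
$b=0$) gives $|z-y|\le\max\{2,\|b\|_1\}\le\Delta-1$ on the strict edges, and the first
statement follows. For the second, add $\varepsilon\|x-\bar x\|_2^2$ to $\Phi(x)$ with a
sufficiently small $\varepsilon>0$.
\end{proof}

\begin{theorem}\label{decprox}
If $x^*$ is $F$-dec-min in $P$ and $z$ is $F$-dec-min in $S$, then $|z-x^*|\le\Delta$
on $F$.
\end{theorem}

\begin{proof}
Let $x^\theta$ minimize $\Phi_\theta$ over $P$. For every $\theta\ge|F|+1$,
Proposition~\ref{prox} gives $|z-x^\theta|\le\Delta$ on $F$. It suffices to show that
$x^\theta\to x^*$ on $F$ as $\theta\to\infty$. This kind of convergence is known for
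polytopes (see \cite{ASS}), and we include a proof.

Write $P=\{x:Lx\le\ell\}$, where the bounds on $x$ are among the inequalities.
Prescribing a weak sign for each component of $Ld$ defines a polyhedral cone of
vectors $d$. Fix a finite generating set for each of these finitely many cones.
Using a cone that contains $x^\theta-x^*$, write $x^\theta-x^*=\sum\lambda_dd$ with
generators $d$ and $\lambda_d>0$. The terms have consistent signs in each coordinate
and in each row of $L$. In particular, $x^*+\lambda_dd$ and $x^\theta-\lambda_dd$ belong
to $P$.

Take a term with $d|F\ne0$, and let $\tau:=\max\{x^*(a):a\in F,\ d(a)\ne0\}$. There is
an edge $e\in F$ with $x^*(e)=\tau$ and $d(e)>0$, as otherwise a small move along $d$
would make $x^*$ decreasingly smaller. The optimality of $x^\theta$ gives
$\sum_{a\in F}d(a)\theta^{x^\theta(a)}\le0$. Also, $x^\theta(a)\le x^*(a)\le\tau$ for all
$a\in F$ with $d(a)<0$. Hence
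\[
 d(e)\,\theta^{\tau+\lambda_dd(e)}\le d(e)\,\theta^{x^\theta(e)}\le\|d\|_1\,\theta^\tau .
\]
Since the generators come from a fixed finite set, $\lambda_d=O(1/\log\theta)$.
\end{proof}

\subsection{Computing a fractional dec-min element}

We fix the components one at a time from the top. Each value is found by the
Newton--Dinkelbach method, in the way the largest integral value is found in
\cite{FM}.

\begin{proposition}\label{fracalg}
An $F$-dec-min element of $P$ can be computed in strongly polynomial time.
\end{proposition}

\begin{proof}
We first describe a feasibility test for arbitrary rational bounds $f\le g$. The
support function of $\conv J-\{\psi_x:f\le x\le g\}$ is
\[
 \kappa(\pi):=\max_{j\in J}\pi\cdot j+
 \sum_{a\in A}\max\{-f(a)\,\pi\cdot n_a,\ -g(a)\,\pi\cdot n_a\},
\]
and $P\ne\emptyset$ if and only if $\kappa\ge0$. Consider the cones
$\{\pi:\sigma_1\pi(v_1)\ge\dots\ge\sigma_{|V|}\pi(v_{|V|})\ge0\}$ given by an ordering of
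$V$ and signs $\sigma_i$. On each of them $\kappa$ is linear. For the first term this
expresses the validity of the greedy algorithm on jump systems \cite{BC}, and for
the others it holds because $\pi\cdot n_a$ does not change sign. The cones are
generated by $\{0,\pm1\}$-vectors, so it suffices to test $\kappa\ge0$ on
$\{0,\pm1\}^V$. For such vectors $s$ and $t$, the vectors
$s\sqcup t:=\operatorname{sign}(s+t)$ and $s\sqcap t:=s+t-(s\sqcup t)$ lie in a common
cone. Therefore
\[
 \kappa(s)+\kappa(t)\ge\kappa(s+t)=\kappa(s\sqcup t)+\kappa(s\sqcap t),
\]
that is, $\kappa$ is bisubmodular on $\{0,\pm1\}^V$. By McCormick and Fujishige
\cite{MF}, it can be minimized in strongly polynomial time.

Start with $F':=F$. A round finds the smallest possible value $\beta$ of
$\max_{a\in F'}x(a)$ over the current polytope, and an edge $e\in F'$ with $x(e)=\beta$
for all $x$ attaining this minimum. For $\lambda\ge\lambda_0:=\max_{a\in F'}f(a)$,
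replace $g$ with $\min\{g,\lambda\}$ on $F'$. Let $\kappa_\lambda$ be the resulting
function, and call $\lambda$ feasible if $\kappa_\lambda\ge0$. If $\lambda_0$ is feasible,
then $\beta=\lambda_0$, and any $e\in F'$ with $f(e)=\lambda_0$ will do.

Otherwise, among $\lambda_0$ and the values $g(a)>\lambda_0$ $(a\in F')$, find two
consecutive ones $\lambda_1<\lambda_2$ of which only $\lambda_2$ is feasible. On
$[\lambda_1,\lambda_2]$, the value $\kappa_\lambda(s)$ is affine in $\lambda$, with slope
\begin{equation}\label{slope}
 \sum[\,-s\cdot n_a:\ a\in F',\ g(a)\ge\lambda_2,\ s\cdot n_a<0\,]\in\{0,1,\dots,2|F|\}.
\end{equation}
Start at $\lambda=\lambda_1$. While $\lambda$ is infeasible, take a minimizer $s$ of
$\kappa_\lambda$, whose slope is necessarily positive, and raise $\lambda$ until
$\kappa_\lambda(s)=0$. If the new value is still infeasible, then the next minimizer is
below $s$ at the new value and was not below $s$ at the old one, so its slope is
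smaller. Hence we reach $\beta$ in at most $2|F|$ steps. The last $s$ has
$\kappa_\beta(s)=0$, which means that every flow feasible for $\beta$ minimizes
$s\cdot\psi_x$ over the box. Thus each edge $e$ occurring in \eqref{slope} has value
$\beta$ in all these flows.

Now replace $g$ with $\min\{g,\beta\}$ on $F'$, set $f(e):=\beta$, and remove $e$ from
$F'$. The set of dec-min elements does not change. After $|F|$ rounds the values on
$F$ are determined. Further rounds with $F'=\{a\}$, one for each $a\in A-F$, determine
the remaining components. Each round multiplies the common denominator of the bounds
by at most $2|F|$, so all numbers have polynomial size.
\end{proof}

\section{Algorithm for computing a cheapest $F$-dec-min jump-flow}\label{algo}

We now prove Theorem~\ref{ALG}. The scheme of solving a fractional problem first,
and then repairing the solution nearby, goes back to Anstee's $b$-matching
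algorithm \cite{An}.

\subsection{Reduction to one linear cost problem}\label{red}

Compute $x^*$ by Proposition~\ref{fracalg}, and restrict each $e\in F$ to the
integers of its original range within distance $\Delta$ of $x^*(e)$. By
Theorem~\ref{decprox}, this does not change $D$. Denote the new bounds again by $f$
and $g$. Replace each $e\in F$ by an edge fixed at $f(e)$ and one parallel copy with
range $[0,1]$ for each {\bf level} $t=f(e)+1,\dots,g(e)$. At most $2\Delta|F|$ distinct
levels occur. Number them increasingly, and give the copies of the $i$th level the
cost $(|F|+1)^i$. These costs have polynomial size.

A minimum cost flow fills the copies of each edge in the order of their levels. For
a flow filled in this way, the number of used copies of level $t$ is at most $|F|$,
and it differs from $|\{e\in F:x(e)\ge t\}|$ by a constant. So minimizing the cost
minimizes the latter numbers lexicographically, starting from the largest $t$, and
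this is the same as $F$-dec-minimality. To select a cheapest element of $D$, multiply
these costs by $1+\sum_a|c(a)|(g(a)-f(a))$ and add $c$. This proves the first part of
Theorem~\ref{ALG}. The bounds $f^*(e)$ and $g^*(e)$ for $e\in F$ are obtained by taking
$c=\pm\chi_e$.

\subsection{Base-polyhedra on bidirected graphs}

Let $J=B\cap\ZZ^V$. We view the problem of Section~\ref{red} as minimizing over $S$ a
separable convex function $\Phi$, with integral breakpoints and $O(\Delta)$ linear
pieces per edge. On a digraph, this is a minimum cost base-flow problem with parallel
edges, which is solvable in strongly polynomial time \cite{FRZ}.

We first minimize $\Phi$ over $P$ by means of the usual directed double cover. Take two
nodes $v^+$ and $v^-$ for each $v\in V$. Replace an edge with ends $\sigma\chi_u$ and
$\sigma'\chi_v$ by directed edges from $v^{-\sigma'}$ to $u^{\sigma}$ and from
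$u^{-\sigma}$ to $v^{\sigma'}$, each with the original bounds and cost. Require the net
in-flow to lie in the base-polyhedron $B\times(-B)$. Duplicating an element of $P$ gives
a base-flow of twice the cost. Averaging the pairs in a base-flow gives an element of
$P$ of at most half the cost. Hence one minimum cost base-flow computation yields a
minimizer $\bar x$ over $P$. By Proposition~\ref{prox}, we may now restrict every edge
$a\in A$ to the integers of its range within distance $\Delta$ of $\bar x(a)$.

\begin{proof}[Proof of Theorem~\ref{ALG}(A)]
Let $K$ be the set of the $k$ edges that are not directed. Let $y$ minimize $\Phi$ over
the integral points of the current box. Compute an integral element $j$ of the
non-empty integral base-polyhedron
$B\cap[\lfloor\psi_{\bar x}\rfloor,\lceil\psi_{\bar x}\rceil]$, and put $b:=j-\psi_y$. Then
$y$ is $b$-optimal, and $\|b\|_1\le|V|+2|A|\Delta$.

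Suppose that $b\ne0$. Consider the $O(|V|^2)$ integral vectors $b'$ with
$\|b'-b\|_1=2$ and $\|b'\|_1=\|b\|_1-2$. At least one of them is in $\dom\Omega_A$, since
this jump system contains $b$ and $0$. For each $b'$, and each $w\in\ZZ^K$ within the
bounds with $|w-y|\le2$ on $K$, minimize $\Phi(x)$ over the integral $x$ in the box with
$x|K=w$ and $\psi_x+b'\in B$. This is a base-flow problem on the digraph $(V,A-K)$. Choose
a $b'$ for which a solution was found. By Lemma~\ref{sens}, the best solution found for
this $b'$ is $b'$-optimal, and we continue with it. After polynomially many such steps,
each solving $O(5^k|V|^2)$ base-flow problems, we arrive at a $0$-optimal vector, that
is, at a minimizer of $\Phi$ over $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ALG}(B)]
We are given an integral vector $m$ and a linearly represented matroid $M$ whose
ground-set is partitioned into sets $E_v$ $(v\in V)$. The set $J$ consists of the
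vectors $(m(v)+|Z\cap E_v|)_{v\in V}$, where $Z$ runs over the bases of $M$. Split all
edges into a fixed part and at most $2\Delta$ unit copies, so that the cost becomes
linear. Introduce a Boolean variable for each unit copy and each element of $M$. The
condition at a node $v$ is then a linear equation with one term $\pm\xi$ for each end of
a copy at $v$ and each element of $E_v$. Writing $-\xi=(1-\xi)-1$, it says that a
prescribed number of literals are true. In other words, the true literals form a basis
of a uniform matroid.

Take the direct sum of $M$ and these uniform matroids. Each variable occurs in exactly
two of its elements. If the two literals agree, let these elements form a pair. If they
are opposite, add a uniform matroid of rank one on two new elements, and pair one new
element with each of the two. The bases that are unions of pairs now correspond to the
solutions of our problem, and the cost is, up to a constant, a sum of weights of pairs.
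The uniform matroids are represented by Vandermonde matrices over an extension field of
polynomial size. Iwata and Kobayashi \cite{IK} find a minimum weight basis of this kind
in a linear matroid with polynomially many arithmetic operations. This completes the
proof of Theorem~\ref{ALG}.
\end{proof}

\begin{remark}\label{lower}
The oracle lower bound for matroid parity, due to Lov\'asz \cite{Lo} and to Jensen and
Korte \cite{JK}, shows that the dependence on $k$ in (A) must be exponential. Take $k$
disjoint edges, each with two positive ends and range $[0,1]$, and let
$l:=\lfloor k/2\rfloor$. Let $B$ be the base-polytope of the matroid on their $2k$ nodes
in which every $2l$-element set is a basis, except that only one union of $l$ edges is.
There is exactly one $J$-flow. The rank functions of these matroids differ only on the
unions of $l$ edges, so a deterministic algorithm needs $\binom{k}{l}-1$ evaluations in
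the worst case to find it. $\bullet$
\end{remark}

\begin{thebibliography}{99}

\bibitem{ASS} J. Abernethy, R. E. Schapire, U. Syed: Lexicographic optimization:
algorithms and stability. Proceedings of AISTATS, 2024.

\bibitem{An} R. P. Anstee: A polynomial algorithm for $b$-matchings: an alternative
approach. Inform. Process. Lett. 24 (1987), 153--157.

\bibitem{BC} A. Bouchet, W. H. Cunningham: Delta-matroids, jump systems, and
bisubmodular polyhedra. SIAM J. Discrete Math. 8 (1995), 17--32.

\bibitem{EG} J. Edmonds, R. Giles: A min-max relation for submodular functions on
graphs. Ann. Discrete Math. 1 (1977), 185--204.

\bibitem{EJ} J. Edmonds, E. L. Johnson: Matching: a well-solved class of integer
linear programs. In: Combinatorial Structures and Their Applications, Gordon and
Breach, 1970, 89--92.

\bibitem{ELP} J. Edmonds, L. Lov\'asz, W. R. Pulleyblank: Brick decompositions and
the matching rank of graphs. Combinatorica 2 (1982), 247--274.

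\bibitem{Fe} T. Feder: Fanout limitations on constraint systems. Theoret. Comput.
Sci. 255 (2001), 281--293.

\bibitem{FM-M} A. Frank, K. Murota: Decreasing minimization on M-convex sets:
background and structures. arXiv:2007.09616.

\bibitem{FM-net} A. Frank, K. Murota: Fair integral network flows. arXiv:1907.02673.

\bibitem{FM} A. Frank, K. Murota: Fair integral submodular flows. arXiv:2012.07325.

\bibitem{FRZ} S. Fujishige, H. R\"ock, U. Zimmermann: A strongly polynomial algorithm
for minimum cost submodular flow problems. Math. Oper. Res. 14 (1989), 60--69.

\bibitem{HS} D. S. Hochbaum, J. G. Shanthikumar: Convex separable optimization is not
much harder than linear optimization. J. ACM 37 (1990), 843--862.

\bibitem{IK} S. Iwata, Y. Kobayashi: A weighted linear matroid parity algorithm.
SIAM J. Comput. 51 (2022).

\bibitem{JK} P. M. Jensen, B. Korte: Complexity of matroid property algorithms.
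SIAM J. Comput. 11 (1982), 184--190.

\bibitem{KMT} Y. Kobayashi, K. Murota, K. Tanaka: Operations on M-convex functions on
jump systems. SIAM J. Discrete Math. 21 (2007), 107--129.

\bibitem{Lo} L. Lov\'asz: The matroid matching problem. In: Algebraic Methods in Graph
Theory, North-Holland, 1981, 495--517.

\bibitem{MF} S. T. McCormick, S. Fujishige: Strongly polynomial and fully combinatorial
algorithms for bisubmodular function minimization. Math. Program. 122 (2010), 87--120.

\bibitem{Mu} K. Murota: M-convex functions on jump systems: a general framework for
minsquare graph factor problem. SIAM J. Discrete Math. 20 (2006), 213--226.

\bibitem{MT} K. Murota, A. Tamura: Two proofs of a structural theorem of decreasing
minimization on integrally convex sets. arXiv:2501.06463.

\bibitem{Sch} A. Schrijver: Combinatorial Optimization: Polyhedra and Efficiency.
Springer, 2003.

\end{thebibliography}

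\end{document}
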